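# A short proof of the capacity bound for partial anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatzikokolakis, Palamidessi and Panangaden bounded the capacity of a finite symmetric channel in which the entries of each column differ by a factor of at most γ > 1. We prove the same bound by writing mutual information as E ln S − E ln T for two random variables with equal means, and comparing the logarithm with two parallel lines. The proof needs no capacity formula, no reduction to extremal distributions and no optimization. It does not use symmetry, so it applies to every finite channel satisfying the condition on columns.

## 1 Introduction

This paper is about how much an anonymity protocol can leak when no observation favours one user over another by more than a fixed factor. We work in the model of [2]. A run of the protocol takes a secret event a from a finite set 𝒜 and shows the attacker an event o from a finite set 𝒪, with probability p(o|a). These probabilities form the matrix of a channel, and its capacity C measures the loss of anonymity.

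The protocol is *partially anonymous* with factor γ if p(o|a) ≤ γ p(o|a′) for all o, a, a′. This condition covers both strong anonymity and probable innocence. It is linked to capacity by Theorem 17 of [2]: if γ > 1 and the matrix is symmetric, then

$$
C\;\le\;\frac{\log\gamma}{\gamma-1}-\log\frac{\log\gamma}{\gamma-1}-\log\ln 2-\frac1{\ln 2}. \tag{1}
$$

The right-hand side has a simple geometric meaning. It is the vertical distance between the chord of the logarithm over [1, γ] and the tangent parallel to that chord. We show that these two lines are all that is needed to prove (1).

### 1.1 Contribution

- We prove (1) in a few lines from the definition of mutual information. The only facts used are ln x ≤ x − 1 and the concavity of ln.
- The proof works for all finite partially anonymous protocols with γ > 1. This includes the non-symmetric case, which [2] left for future work.
- The same computation gives the conditions for equality, and shows that no smaller bound depending only on γ is possible.

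### 1.2 Related work

The proof in [2] has four stages. It invokes the capacity formula for symmetric channels, and then transfers the ratio condition from a column to a row. Next it moves probability mass to reduce to rows with two distinct values. Finally, it minimizes the entropy of such rows by differentiating with respect to the number of large entries. Our proof has none of these stages.

The entropy inequality behind that argument was also obtained by Cicalese, Gargano and Vaccaro [3, Theorem 2], using majorization. Sason [8] extended it to Rényi entropies, again by majorization. To reach (1) from these results one still needs the first two stages above.

Partial anonymity is now better known as local differential privacy with parameter ln γ. In that setting, Wang et al. [11] determine the largest mutual information for a uniform input, and observe that it is at most the constant in (1). They start from the extremal-mechanism theorem of Kairouz, Oh and Viswanath [7], symmetrize the channel, and optimize over a subset size. Their bound can be extended to arbitrary inputs by repeating rows and passing to a limit. We therefore do not claim the non-symmetric statement as new, only a more direct way to it.

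The same constant bounds the relative entropy of bounded-range mechanisms; see Dong, Durfee and Rogers [4] and Harrison and Manurangsi [6]. The latter round the likelihood ratio to the two ends of an interval and then optimize over the position of the interval. Converses of Jensen's inequality [9] and of Pinsker's inequality [1] give related estimates in terms of the two ends.

The closest work in method is older. In natural units, the constant in (1) is the logarithm of Specht's ratio [10], which bounds the quotient of the arithmetic and geometric means of numbers in [1, γ]. Pairing a chord with a parallel tangent is the standard way to prove such inequalities, and is associated with Mond and Pečarić (see [5]). We borrow this device. Our step is to apply it to the *reciprocals* of the matrix entries, rescaled column by column, which yields mutual information directly. We have not seen this derivation of (1) elsewhere. None of the results cited above is used in the proof.

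### 1.3 Plan of the paper

Section 2 fixes notation, and Section 3 contains the whole proof of (1). Section 4 discusses equality. Section 5 applies the bound to probable innocence and to the dining cryptographers.

## 2 Preliminaries on channels and anonymity

We write log for the logarithm in base 2, ln for the natural logarithm, and E for expectation. A *protocol* is a channel ⟨𝒜, 𝒪, p(·|·)⟩ with 𝒜 and 𝒪 finite. The rows of its matrix are indexed by 𝒜 and the columns by 𝒪. The matrix is *symmetric* if any two rows agree up to a permutation, and so do any two columns.

An input distribution p(a) determines random variables A and O with joint distribution p(a)p(o|a) and output distribution p(o) = Σₐ p(a)p(o|a). Their mutual information and the capacity of the protocol, in bits, are

$$
I(A;O)=E\log\frac{p(O|A)}{p(O)},\qquad C=\max_{p(a)} I(A;O).
$$

**Definition 1** ([2]) *A protocol satisfies partial anonymity with factor γ if*

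$$
p(o|a)\le\gamma\,p(o|a')\qquad\text{for all } o\in\mathcal O \text{ and } a,a'\in\mathcal A .
$$

In such a protocol, a column containing a zero is entirely zero. Its output never occurs, so we delete it. From now on all p(o|a), and hence all p(o), are positive.

## 3 Bounding the capacity

**Theorem 2** *Let a protocol satisfy partial anonymity with factor γ > 1, and put λ = (ln γ)/(γ − 1). Then*

$$
C\;\le\;\frac{\lambda-1-\ln\lambda}{\ln 2}.
$$

This is exactly the bound (1), since λ/ln 2 = (log γ)/(γ − 1) and (ln λ)/ln 2 = log(λ/ln 2) + log ln 2.

**PROOF.** Fix any input distribution. Let M(o) = maxₐ p(o|a), and define

$$
S=\frac{M(O)}{p(O)},\qquad T=\frac{M(O)}{p(O|A)} .
$$

These variables have the same mean, because in each expectation the denominator cancels:

$$
E\,S=\sum_o M(o)=\sum_{a,o}p(a)M(o)=E\,T .
$$

Moreover,

$$
\ln S\le\lambda S-1-\ln\lambda,\qquad\quad \ln T\ge\lambda T-\lambda . \tag{2}
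$$

The first inequality is ln x ≤ x − 1 at x = λS. For the second, partial anonymity gives 1 ≤ T ≤ γ, and the concave function ln t agrees with λt − λ at t = 1 and t = γ. Subtracting and taking expectations, we get

$$
I(A;O)\,\ln 2=E(\ln S-\ln T)\le\lambda\,(E\,S-E\,T)+\lambda-1-\ln\lambda=\lambda-1-\ln\lambda. \qquad\square
$$

## 4 Tightness of the bound

This section is not needed for Theorem 2. It records what else the proof gives. Keeping the slack in the two inequalities (2), we obtain the identity

$$
\lambda-1-\ln\lambda-I(A;O)\ln2
=E\big[\lambda S-1-\ln(\lambda S)\big]+E\big[\ln T-\lambda(T-1)\big]. \tag{3}
$$

Both brackets are non-negative. By strict concavity, the first vanishes only at S = 1/λ, and the second only at T = 1 and T = γ. So an input distribution attains the bound if and only if S = 1/λ and T ∈ {1, γ} with probability 1.

These conditions point to the two-valued matrices that appear in [2, 3, 11], and give a quick check of the following known fact.

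**Proposition 3** *For each γ > 1, the bound of Theorem 2 is the supremum of the capacities of symmetric protocols, of all finite sizes, that satisfy partial anonymity with factor γ.*

**PROOF.** Take integers 0 < k < n. Consider the n × n matrix whose rows are the cyclic shifts of

$$
\frac1{k\gamma+n-k}\,(\underbrace{\gamma,\dots,\gamma}_{k},\underbrace{1,\dots,1}_{n-k}).
$$

It is symmetric and satisfies partial anonymity with factor γ. A uniform input gives a uniform output, so

$$
T\in\{1,\gamma\},\qquad S=\frac{\gamma}{1+(\gamma-1)k/n}.
$$

The second term on the right of (3) is therefore zero. As k and n vary, the constant S takes a dense set of values in (1, γ). This interval contains 1/λ, because 1 − 1/γ < ln γ < γ − 1. Hence the first term can be made arbitrarily small. □

Cyclic shifts also recover the entropy inequality of [2, 3]. Let **r** be a distribution on n points whose largest value is at most γ times its smallest. The matrix of its cyclic shifts has mutual information log n − H(**r**) under the uniform input, where H is entropy. By Theorem 2, this difference is at most the right-hand side of (1).

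## 5 Applying the bound to protocols

### 5.1 Probable innocence

For n = |𝒜| users, the condition called CP-probable innocence in [2] is partial anonymity with factor n − 1. If n = 2, it forces the rows to be equal, so C = 0. For larger n, Theorem 2 with γ = n − 1 gives the following.

**Corollary 4** *Every protocol with n ≥ 3 users that satisfies CP-probable innocence, symmetric or not, has*

$$
C\le\frac{\log(n-1)}{n-2}-\log\frac{\ln(n-1)}{n-2}-\frac1{\ln2}.
$$

### 5.2 Dining cryptographers

Three cryptographers sit in a ring, and each adjacent pair shares an independent coin that shows heads with probability h, where 0 < h < 1 and h ≠ 1/2. Each cryptographer announces whether his two coins agree (a) or disagree (d), except that the payer announces the opposite. We consider an external observer, in the case where one of the three pays.

Put q = h(1 − h). All three coins agree with probability 1 − 3q, and each coin is the odd one out with probability q. Writing cᵢ for the event that cryptographer i pays, the matrix is

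| | daa | ada | aad | ddd |
|---|---|---|---|---|
| c₁ | 1 − 3q | q | q | q |
| c₂ | q | 1 − 3q | q | q |
| c₃ | q | q | 1 − 3q | q |

The last column prevents this matrix from being symmetric. Theorem 2 applies nevertheless, with γ = (1 − 3q)/q > 1. For h = 0.7 we have γ = 37/21, which gives C < 0.058 bits. For comparison, the uniform input leaks about 0.044 bits.
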